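\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator*{\Ex}{\mathbb E}
\DeclareMathOperator*{\Var}{Var}
\newcommand{\id}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\shot}{\mathtt{Shot}^k_B}
\newcommand{\mq}{\mathtt{MQStat}^k_\tau}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Worst-Case Root Law for Shadow Tomography and\\ Learning from Few-Copy Quantum Statistics}
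\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Nietner's $k$-copy quantum statistical query oracle interpolates between expectation values and entangled measurements. We determine its worst-case power for fixed $k$ and fixed accuracy $\eps\le1/4$, up to logarithmic factors, as part of a general trade-off between copies and readout.

Suppose a learner makes adaptive measurements, each on $k$ copies and with $B$ outcomes. It must estimate, on an arbitrary state, $M$ observables with $\norm{O}\le1$ and $\tr[O^2]\le r$. In the worst case over the observables and the dimension, the number of measurements it needs is
\[
\min\Big\{M,\; r+(r^2/B)^{k/(k+1)}M^{1/(k+1)}\Big\},
\]
up to factors polylogarithmic in $rM$. The same formula governs learning a class of $M$ states of rank at most $r$.

In particular, every class of $M$ pure states can be learned from $\widetilde O(M^{1/(k+1)})$ yes/no measurements on $k$ copies. It can also be learned from $O(\log^2M)$ statistical queries on $k$ copies with tolerance $\widetilde\Omega(M^{-1/(2k+2)})$. Both exponents are optimal. For classical data the worst-case cost is linear in $M$ for every fixed $k$, whereas for pure quantum data each further copy lowers the exponent. All results are information-theoretic, and our measurements need not be efficiently implementable.
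\end{abstract}

\tableofcontents

\section{Introduction}

A learner that receives copies of an unknown quantum state is limited by how many copies it can measure jointly and by how much it records from each measurement. The quantum statistical query (QSQ) model \cite{AGY20}, built on Kearns' classical model \cite{Kea98}, is restrictive in both respects. It offers one copy at a time and one approximate expectation value. Shadow tomography \cite{Aar18} imposes neither restriction. Nietner \cite{Nie23} connected these settings through a QSQ oracle that acts on $k$ copies, and gave a framework for proving lower bounds against it.

The basic question about this oracle is what a few additional copies buy. Call $q/\tau^2$ the \emph{cost} of $q$ queries of tolerance $\tau$. Up to a logarithm, this many yes/no measurements answer the queries. Any class of $M$ states can be learned to constant accuracy at cost $O(M)$ by pairwise tests. For classical data this is essentially the truth: $M$ parities cost $\Omega(M/2^k)$ when each query sees $k$ samples. Nietner's lower bound for state designs deteriorates even more slowly, by a factor $k^2$. Both facts suggest that a constant number of copies is worth only a constant factor.

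We show that the worst case for pure and low-rank states behaves differently. For fixed $k$ and fixed accuracy, and up to logarithmic factors, we prove the following.
\begin{enumerate}
\item Every class of $M$ pure states, in any dimension, is learnable at cost $M^{1/(k+1)}$, and some classes require this cost. The upper bound covers every class of Boolean functions presented through quantum examples with a known input distribution.
\item No promise on the unknown state is needed. The fidelities of an arbitrary state with $M$ given pure states can all be estimated from $M^{1/(k+1)}$ yes/no measurements on $k$ copies.
\item These are special cases of one formula, with matching upper and lower bounds for every rank and every number of measurement outcomes. It has statistical queries at one end and classical shadows at the other.
\end{enumerate}

\subsection{Overview of Formalism}

\subsubsection{Oracles and Learning Problems}

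\begin{definition}[Multi-Copy Oracles]
Let $\rho$ be a state on a finite-dimensional space $\cH$.
\begin{itemize}
\item The oracle $\mq(\rho)$ of \cite{Nie23}, with $0<\tau\le1$, takes a Hermitian $O$ on $\cH^{\otimes k}$ with $\norm O\le1$. It returns some number within $\tau$ of $\tr[O\rho^{\otimes k}]$.
\item The oracle $\shot(\rho)$ takes a POVM on $\cH^{\otimes k}$ with at most $B$ outcomes. It returns the outcome of this POVM on $k$ fresh copies. We call one use a \emph{shot}.
\end{itemize}
\end{definition}

Algorithms may be adaptive, and classical computation and randomness are free. They must succeed with probability $2/3$ on every instance and, for $\mq$, for all admissible responses.

\begin{definition}[Learning Problems]
In \emph{$\eps$-shadow tomography} we are given Hermitian $O_1,\dots,O_M$ of norm at most one. We must estimate every $\tr[O_x\rho]$ to within $\eps$, for an arbitrary unknown $\rho$. In \emph{$\eps$-learning} a known class $\{\rho_1,\dots,\rho_M\}$, the unknown state belongs to the class. We must output a state at trace distance less than $\eps$ from it.
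\end{definition}

\subsubsection{Copies as Side Information}

A random yes/no measurement on a pure state in dimension $d$ reveals about $1/d$ bits, so high dimension is the obstacle. We use some of the copies to lower the dimension of another.

For pure states the idea is a dichotomy. Fix a threshold $L$. If the $M$ vectors $\psi_x^{\otimes k}$ are spread over more than $L^k$ dimensions, each direction is shared by only about $M/L^k$ of them. All $M$ projectors can then be tested together in about $M/L^k$ shots. Otherwise the $k$ copies carry at most $k\log L$ bits of entropy. By the chain rule, some copy has effective dimension at most $L$ given the earlier ones, and about $L$ shots suffice. The two costs balance at $L=M^{1/(k+1)}$.

A general class is a superposition of these cases. Lemma~\ref{lem:split} separates them by an exact decomposition of the identity into $k+1$ operators. It yields a cheaply estimated \emph{score} for each candidate. The score is large whenever the candidate overlaps the unknown state, and it is small on average. Each round can therefore settle half of the candidates.

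\subsubsection{Lower Bounds from Online Prediction}

Our hard instances consist of $M$ Haar-random projectors. The hardest case has too few of them to form a $2k$-design, and a measurement may be tailored to the sample. We therefore need concentration that holds for all measurements at once. We reveal the projectors one at a time and predict each outcome probability by maximum entropy. The total prediction error is bounded by an entropy, and each prediction is independent of the next projector. This gives Lemma~\ref{lem:uniform}.

\subsection{Overview of Applications}

Throughout, $M,B\ge2$ and $k,r\ge1$ are integers. The letters $C,c>0$ denote absolute constants whose values may change. We write
\begin{equation}\label{eq:Lambda}
\ell=\ln(2rM),\qquad
\Lambda_0=\Big(\frac{r^2}{B}\Big)^{\frac{k}{k+1}}M^{\frac1{k+1}},\qquad
\Lambda=\min\{M,\;r+\Lambda_0\}.
\end{equation}

\subsubsection{Shadow Tomography with Limited Readout}

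\paragraph{Related Work:}
With unrestricted outcomes, classical shadows \cite{HKP20} estimate $M$ observables with $\tr[O_x^2]\le r$ from $O(r\log(M)/\eps^2)$ single-copy measurements. Chen, Cotler, Huang and Li \cite{CCHL21} proved a nearly matching worst-case bound for adaptive single-copy measurements. This is the corner $k=1$, $B=\infty$ of our trade-off.

Measurements with few outcomes have been studied for single-copy tomography and certification \cite{LN22,LA24}, in analogy with classical inference under communication constraints \cite{SVW16,ACT20}. For full tomography, measuring $k$ copies jointly saves at most a factor of order $\sqrt k$ in copies \cite{CLL24,KLMR26}. The quantum bounds in these works are expressed through the dimension, which does not appear in ours.

\paragraph{Our Contribution:}
We determine the joint dependence on $M$, $r$ and $B$ for every fixed $k$. Table~\ref{tab} lists special cases.

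\begin{theorem}[Shot Complexity]\label{thm:shots}\leavevmode
\begin{enumerate}
\item[(i)] Let $0<\eps<1$. In any dimension, $(2/\eps)^{Ck}\ell^3\Lambda$ queries to $\shot$ suffice for $\eps$-shadow tomography of any $M$ observables with $\norm{O_x}\le1$ and $\tr[O_x^2]\le r$. The same number suffices for $\eps$-learning any class of $M$ states of rank at most $r$.
\item[(ii)] There are projectors $R_1,\dots,R_M$ of rank $r$ with the following property. For $\eps\le1/4$, both $\eps$-shadow tomography of the $R_x$ and $\eps$-learning the class $\{R_x/r\}$ require at least $2^{-Ck}\Lambda/\ell$ queries to $\shot$. If $r=1$ and $B=2$, they require at least $cM^{1/(k+1)}/(k^3\ell)$ queries.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Rank and outcomes & $k=1$ & $k=2$ & fixed $k$\\
\hline\hline
$r=1$, $B=2$ & $M^{1/2}$ & $M^{1/3}$ & $M^{1/(k+1)}$\\
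$r=1$, any $B$ & $1+(M/B)^{1/2}$ & $1+(M/B^2)^{1/3}$ & $1+(M/B^k)^{1/(k+1)}$\\
$r\le\sqrt M$, $B=2$ & $rM^{1/2}$ & $r^{4/3}M^{1/3}$ & $(r^{2k}M)^{1/(k+1)}$\\
$r\ge\sqrt M$, $B=2$ & $M$ & $M$ & $M$\\
any $r$, $B\to\infty$ & $\min\{M,r\}$ & $\min\{M,r\}$ & $\min\{M,r\}$\\
\hline
\end{tabular}
\caption{Worst-case number of shots for fixed $k$ and fixed $\eps\le1/4$, up to factors polylogarithmic in $rM$.}
\label{tab}
\end{table}

The second row identifies a communication threshold. Suppose each laboratory holds $k$ copies and reports one message. For fixed $k$ and $\eps\le1/4$, polylogarithmically many laboratories can estimate any $M$ fidelities exactly when the messages have at least $\frac1k\log_2M-O(\log\log M)$ bits.

\subsubsection{Quantum Statistical Learning}

\paragraph{Related Work:}
Classical queries on $k$ samples were studied in \cite{BKW03,FG17}. Variance lower bounds for QSQs were developed in \cite{AHS23,Nie23}, following Feldman \cite{Fel17}. For accurate $2k$-designs in dimension $N$, Nietner obtains cost $\Omega(N/k^2)$. For fixed $k$ such a design has $\Omega(N^{2k})$ members, so this gives at most $M^{1/(2k)}$ in terms of the class size. Nietner also bounds the query complexity from above by a statistical dimension. We are not aware of an earlier bound on the cost that is sublinear in $M$ for all classes of pure states.

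\paragraph{Our Contribution:}
The optimal cost is attained with very few queries.

\begin{theorem}[Statistical Query Complexity]\label{thm:qsq}
Let $r^2\le M$, $0<\eps<1$ and $\Gamma=(r^{2k}M)^{1/(k+1)}$.
\begin{enumerate}
\item[(i)] Every class of $M$ states of rank at most $r$ has a deterministic $\eps$-learner that makes at most $Ck\ln^2(2M)$ queries to $\mq$, where $\tau^{-2}=(2/\eps)^{Ck}\,\ell\,\Gamma$. The learner outputs a member of the class.
\item[(ii)] For pure states, the same holds with $\tau^{-2}=(2k/\eps)^{C}\,\ell\,M^{81/(\eps^2k)}$.
\item[(iii)] There is a class of $M$ states of rank $r$ for which every $\eps$-learner with $\eps\le1/4$ that makes $q$ queries to $\mq$ has $q/\tau^2\ge2^{-Ck}\Gamma/\ell$. If $r=1$, then $q/\tau^2\ge c\,\Gamma/(k^3\ell)$.
\end{enumerate}
\end{theorem}

Part (ii) gives up the constant in the exponent in order to cover growing $k$. At constant accuracy, any $2^n$ pure states can be learned at cost $2^{O(n/k)}\mathrm{poly}(n)$ for all $k\le n$. The $2^n$ classical parities cost $\Omega(2^{n-k})$. Section~\ref{sec:pac} gives the consequences for PAC learning and cost concentration.

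\subsection{Discussion and future work}

The parity problem shows that classical data can hide a secret from statistics until nearly all the necessary samples are inspected together. Our results limit this effect for pure states. For them, the number of copies times the logarithm of the cost is at most of the order of the length of the secret, apart from polynomial factors in the cost.

The results have three limitations. First, they count measurements and not gates. Our projectors come from diagonalizing matrices of dimension up to $(rM+1)^k$. Second, the factor $(2/\eps)^{Ck}$ means that, at constant accuracy, we identify the exponent $(1+o(1))/(k+1)$ for pure states only when $k=o(\sqrt{\log M})$. The joint dependence on $k$ and $\eps$ is open. Third, the lower bounds concern the worst class. They do not address particular families such as the stabilizer states considered in \cite{Nie23}.

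Our algorithms use $O(\log M)$ adaptive rounds. It would be interesting to find the corresponding law for non-adaptive measurements, and for laboratories that send qubits.

\part{Formalism}

\section{General}

\subsection{Set-Up}

We write $\norm\cdot$, $\norm\cdot_1$ and $\norm\cdot_2$ for the operator, trace and Hilbert--Schmidt norms. The trace distance is $\frac12\norm{\rho-\sigma}_1$. An \emph{effect} is an operator with $0\le E\le\id$. A \emph{substate} is a positive operator of trace at most one. The partial trace over the $j$th copy alone is $\tr_j$. For a random variable $Y$ we put $\norm Y_{L^4}=(\Ex|Y|^4)^{1/4}$.

For a state $\rho$ and complementary projectors $P,Q$, we have $\rho-P\rho P=Q\rho+P\rho Q$. Cauchy--Schwarz then gives the gentle measurement bound
\begin{equation}\label{eq:gentle}
\norm{\rho-P\rho P}_1\le2\sqrt{\tr[Q\rho]}.
\end{equation}

We also use the median of means. Suppose one shot yields unbiased estimates of $n$ numbers, each with second moment at most $v$. Then $C(1+v/a^2)\ln(2n/\delta)$ independent shots determine all of them to within $a$, with probability at least $1-\delta$.

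\begin{fact}[Gaussian Matrix Series {\cite[Theorem 1.5]{Tro12}}]\label{fact:tropp}
Let $V_a$ be $d_1\times d_2$ matrices with $\norm{\sum_aV_aV_a^\dagger}\le v$ and $\norm{\sum_aV_a^\dagger V_a}\le v$. Let $Z=\sum_ag_aV_a$ with independent standard Gaussians $g_a$. Then
\[
\Pr[\norm Z\ge s]\le(d_1+d_2)e^{-s^2/(2v)}.
\]
\end{fact}

The same bound holds for standard complex Gaussians, by separating real and imaginary parts. Integrating the tail gives
\begin{equation}\label{eq:moment}
\big(\Ex\norm Z^8\big)^{1/4}\le Cv\ln(d_1+d_2).
\end{equation}

\subsection{Splitting the Copies}

The following lemma drives all our algorithms. It is related in spirit to the entropy splitting of K\"onig and Renner \cite{KR11}.

\begin{lemma}[Splitting]\label{lem:split}
Let $(A_x)_{x\in X}$ be a finite non-empty family of effects on $\cH$ with $\tr[A_x]\le r$, and let $L\ge1$. There are operators $K_0,\dots,K_k$ on $\cH^{\otimes k}$ with $\sum_jK_j=\sum_jK_j^\dagger K_j=\id$ such that
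\begin{equation}\label{eq:split}
\tr_{j+1}[K_jK_j^\dagger]\le L\id\quad(0\le j<k),
\qquad
\frac1{|X|}\sum_{x\in X}K_k^\dagger A_x^{\otimes k}K_k\le\Big(\frac rL\Big)^k\id.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_k$ be the spectral projector of $|X|^{-1}\sum_xA_x^{\otimes k}$ for the eigenvalues greater than $(r/L)^k$. This operator has trace at most $r^k$, so $\rk\Pi_k<L^k$.

For $j=k-1,\dots,0$, let $\Pi_j$ be the spectral projector of $\tr_{j+1}\Pi_{j+1}$ for the eigenvalues greater than $L$. It acts on the first $j$ copies, and $L\rk\Pi_j\le\rk\Pi_{j+1}$. By induction $\rk\Pi_j<L^j$. In particular $\Pi_0=0$.

Extend each $\Pi_j$ by the identity on the remaining copies. Put $S_j=\Pi_j\Pi_{j+1}\cdots\Pi_k$ and $S_{k+1}=\id$, and define $K_j=(\id-\Pi_j)S_{j+1}$. Then
\[
K_j=S_{j+1}-S_j,\qquad K_j^\dagger K_j=S_{j+1}^\dagger S_{j+1}-S_j^\dagger S_j.
\]
Both sums telescope to $\id$, because $S_0=0$.

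For $j<k$ we have $K_jK_j^\dagger\le(\id-\Pi_j)\Pi_{j+1}(\id-\Pi_j)$. Tracing out copy $j+1$ gives the first inequality in \eqref{eq:split}, by the definition of $\Pi_j$. The second holds because $K_k=\id-\Pi_k$.
\end{proof}

\begin{definition}[Score]\label{def:score}
In the setting of Lemma~\ref{lem:split}, let $\omega$ be a substate on $\cH^{\otimes k}$. For $j<k$, let $\xi_j(\omega)$ be the marginal of $K_j\omega K_j^\dagger$ on copy $j+1$. Let $J_x=K_k^\dagger A_x^{\otimes k}K_k$. The \emph{score} of $x$ is
\[
s_x(\omega)=\sum_{j=0}^{k-1}\tr[A_x\,\xi_j(\omega)]+\tr[J_x\omega].
\]
\end{definition}

\begin{lemma}[Properties of the Score]\label{lem:score}
For every substate $\omega$ and every $x\in X$,
\begin{equation}\label{eq:score}
s_x(\omega)\ge\frac{\tr[A_x^{\otimes k}\omega]}{k+1},
\qquad
\frac1{|X|}\sum_{y\in X}s_y(\omega)\le\Big\lVert\frac1{|X|}\sum_{y\in X}A_y\Big\rVert+\Big(\frac rL\Big)^k.
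\end{equation}
\end{lemma}

\begin{proof}
Since $\sum_jK_j=\id$, Cauchy--Schwarz gives
\[
\tr[A_x^{\otimes k}\omega]=\Big\lVert\sum_j(A_x^{\otimes k})^{1/2}K_j\omega^{1/2}\Big\rVert_2^2\le(k+1)\sum_j\tr[A_x^{\otimes k}K_j\omega K_j^\dagger].
\]
For $j<k$, bound $A_x^{\otimes k}$ from above by $A_x$ acting on copy $j+1$ alone. This proves the first claim. The second follows from $\sum_j\tr[\xi_j(\omega)]\le1$ and \eqref{eq:split}.
\end{proof}

\subsection{Estimating Scores from Shots}

The first condition in \eqref{eq:split} lets us measure copy $j+1$ as if it had dimension $L$. The estimator below combines Gaussian random measurements \cite{Sen06} with linear inversion, as in classical shadows.

\begin{lemma}[A Register of Small Effective Dimension]\label{lem:register}
Let $K$ act on $\cH\otimes\cE$, a space of dimension $D$. Suppose $\norm K\le1$ and $\tr_{\cH}[KK^\dagger]\le L\id$, with $L\ge1$. Put $\xi(\omega)=\tr_{\cE}[K\omega K^\dagger]$. There is a random POVM with at most $B$ outcomes with the following property. One outcome on a state $\omega$ yields, for every Hermitian $A$, an unbiased estimate of $\tr[A\xi(\omega)]$ with second moment at most
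\[
C(1+L/B)\tr[A^2]\ln(2D).
\]
\end{lemma}

\begin{proof}
Assume $K\ne0$. Since $KK^\dagger\le\id$, we may replace $L$ by $\min\{\lceil L\rceil,\dim\cH\}$. Put $b=\min\{B-1,L\}$ and $m=\lceil L/b\rceil$, so that $bm\le2L$. Draw independent standard complex Gaussian vectors $g_{iu}\in\cH$ for $i\le b$ and $u\le m$. Define
\[
W_i=\sum_{u=1}^m|g_{iu}\rangle\langle g_{iu}|,\qquad F_i=K^\dagger(W_i\otimes\id)K,\qquad\nu=\Big\lVert\sum_iF_i\Big\rVert.
\]
We measure $\{F_1/\nu,\dots,F_b/\nu,\ \id-\sum_iF_i/\nu\}$.

To bound $\nu$, write $\sum_iF_i=Z^\dagger Z$ with $Z=\sum_{i,u}|iu\rangle\otimes(\langle g_{iu}|\otimes\id)K$. This is a Gaussian series with coefficients $V_{iua}=|iu\rangle\otimes(\langle a|\otimes\id)K$, where $a$ runs over an orthonormal basis of $\cH$. They satisfy
\[
\sum V_{iua}^\dagger V_{iua}=bm\,K^\dagger K\le2L\id,\qquad
\sum V_{iua}V_{iua}^\dagger=\id\otimes\tr_{\cH}[KK^\dagger]\le L\id.
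\]
The two dimensions of $Z$ sum to at most $3D$. Hence $\norm\nu_{L^4}\le CL\ln(2D)$ by \eqref{eq:moment}.

Write $\xi=\xi(\omega)$, $\alpha_i=\tr[AW_i]-m\tr[A]$ and $\beta_i=\tr[\xi W_i]$. Outcome $i\le b$ has probability $\beta_i/\nu$. On this outcome we output $Y=\nu\alpha_i/(bm)$. On the last outcome we output $Y=0$. The covariance of $\langle g|A|g\rangle$ and $\langle g|\xi|g\rangle$ is $\tr[A\xi]$, so
\[
\Ex Y=\frac1{bm}\sum_i\Ex[\alpha_i\beta_i]=\tr[A\xi].
\]

In an eigenbasis of $A$, the variable $\alpha_i$ is a weighted sum of independent centered exponential variables. This gives $\norm{\alpha_i}_{L^4}^2\le3m\tr[A^2]$. The triangle inequality in an eigenbasis of $\xi$ gives $\norm{\beta_i}_{L^4}\le3m$. By H\"older's inequality,
\[
\Ex Y^2=\frac1{b^2m^2}\sum_i\Ex[\nu\beta_i\alpha_i^2]\le C\,\frac Lb\,\tr[A^2]\ln(2D).
\]
Finally, $L/b\le1+2L/B$.
\end{proof}

\begin{lemma}[Effects with a Small Sum]\label{lem:index}
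Let $J_x$ be effects in dimension $D$ with $\sum_xJ_x\le v\id$. One random two-outcome measurement on a state $\omega$ yields unbiased estimates of all $\tr[J_x\omega]$, each with second moment at most $Cv\ln(2D)$.
\end{lemma}

\begin{proof}
Assume that not all $J_x$ vanish. Let $Z=\sum_xg_xJ_x$ with independent real standard Gaussians. Measure $\{(\id\pm Z/\norm Z)/2\}$, and on outcome $\pm$ output $\pm\norm Z g_x$. The mean is $\Ex[g_x\tr[Z\omega]]=\tr[J_x\omega]$. Since $\sum_xJ_x^2\le v\id$, the second moment $\Ex[\norm Z^2g_x^2]$ is bounded by \eqref{eq:moment} and Cauchy--Schwarz.
\end{proof}

\subsection{Comparing Scores by Statistical Queries}

\begin{lemma}[Separating Queries]\label{lem:separate}
Let $H_a$ be Hermitian operators in dimension $D$ with $\sum_aH_a^2\le v\id$, where $v>0$. Let $\omega_1,\dots,\omega_M$ be substates. There is a list of at most $C\ln(2M)$ observables of norm at most one with the following property. If $|\tr[O(\omega_x-\omega_y)]|\le2\tau$ for every $O$ in the list, then
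\[
\Delta_{xy}:=\Big(\sum_a\tr[H_a(\omega_x-\omega_y)]^2\Big)^{1/2}\le C\tau\sqrt{v\ln(2D)}.
\]
\end{lemma}

\begin{proof}
Let $Z=\sum_ag_aH_a$ and $\kappa=\sqrt{2v\ln(8D)}$. By Fact~\ref{fact:tropp}, $\norm Z\le\kappa$ with probability at least $3/4$. The number $\tr[Z(\omega_x-\omega_y)]$ is a centered Gaussian of standard deviation $\Delta_{xy}$. Its modulus is at least $\Delta_{xy}/2$ with probability at least $0.6$. So both events hold with probability at least $1/3$.

Among $C\ln(2M)$ independent draws, with positive probability every pair $(x,y)$ has a draw for which both hold. List $Z/\kappa$ for the draws with $\norm Z\le\kappa$. The hypothesis then implies $\Delta_{xy}\le4\kappa\tau$.
\end{proof}

\begin{remark}\label{rem:families}
We apply this to two kinds of families. For effects as in Lemma~\ref{lem:index}, we take $H_a=J_a$. For $K$ as in Lemma~\ref{lem:register}, we take $H_a=K^\dagger(G_a\otimes\id)K$, where $(G_a)$ is an orthonormal basis of the Hermitian operators on $\cH$. In this case $\Delta_{xy}=\norm{\xi(\omega_x)-\xi(\omega_y)}_2$. We may take $v=L$, because the identity $\sum_aG_aYG_a=\tr[Y]\id$ gives
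\[
\sum_aH_a^2=K^\dagger\big(\id\otimes\tr_{\cH}[KK^\dagger]\big)K\le L\id.
\]
\end{remark}

\subsection{Average-Case Lower Bounds}

We use the following special case of Nietner's bound for evaluation oracles.

\begin{fact}[{\cite[Theorems 2.1 and 2.2]{Nie23}}]\label{fact:nietner}
Let $\mu$ be a probability measure on states, and suppose every output is valid for a set of measure at most $\phi$. Let an algorithm make $q$ queries to $\mq$ and succeed with probability $\beta$ over $\mu$ and its own randomness. Then for every state $\sigma$ on $k$ copies,
\[
q\cdot\sup_{\norm O\le1}\ \Pr_{\rho\sim\mu}\big[\,|\tr[O(\rho^{\otimes k}-\sigma)]|>\tau\big]\ge\beta-\phi.
\]
\end{fact}

For shots we use the Hellinger distance. The stopping argument below is a simple substitute for its approximate chain rule; compare \cite{Jay09}.

\begin{lemma}[Hellinger Criterion]\label{lem:hellinger}
Let $\rho_1,\dots,\rho_M$ be instances of a problem in which no output is valid for more than $M/4$ of them. Let $\sigma$ be a state on $k$ copies. Suppose every POVM $(E_i)$ with at most $B$ outcomes satisfies
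\begin{equation}\label{eq:h}
\frac1M\sum_x\sum_i\Big(\sqrt{\tr[E_i\rho_x^{\otimes k}]}-\sqrt{\tr[E_i\sigma]}\Big)^2\le h.
\end{equation}
Then the problem requires at least $1/(192h)$ queries to $\shot$, and at least $\tau^2/(40h)$ queries to $\mq$.
\end{lemma}

\begin{proof}
Consider an algorithm with $T$ shots. Fix its randomness so that its failure probability for a uniform $x$ is at most $1/3$. Let $\mathbb P_x$ be the law of the transcript on $\rho_x$. Let $\mathbb P_0$ be its law when every shot is answered with a fresh copy of $\sigma$.

After a history $w$, let $p_x$ and $p_0$ be the two distributions of the next outcome. Put $h_x(w)=1-\sum_i\sqrt{p_x(i)p_0(i)}$. By \eqref{eq:h}, its average over $x$ is at most $h$. Let $\delta=1/32$, and let $\mathcal G_x$ be the event that the sum of $h_x$ along the transcript is at most $\delta$. By Markov's inequality,
\[
\frac1M\sum_x\mathbb P_0(\mathcal G_x^c)\le32Th.
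\]

Let $\mathbb P_x'$ use $p_x$ while the running sum, including the current step, is at most $\delta$, and use $p_0$ afterwards. It agrees with $\mathbb P_x$ on $\mathcal G_x$. We claim that, from a history with remaining budget $a\le\delta$, the continuations under $\mathbb P_x'$ and $\mathbb P_0$ have affinity $\sum\sqrt{\mathbb P_x'\mathbb P_0}\ge1-a$. If $h_x(w)>a$, the continuations coincide. Otherwise backward induction gives affinity at least $(1-h_x(w))(1-a+h_x(w))\ge1-a$. So the total variation distance of $\mathbb P_x'$ and $\mathbb P_0$ is at most $\sqrt{2\delta}=1/4$.

Let $\mathcal F_x$ be the event that the output is invalid for $x$. Then
\[
\mathbb P_x(\mathcal F_x)\ge\mathbb P_x'(\mathcal F_x\cap\mathcal G_x)\ge\mathbb P_0(\mathcal F_x)-\mathbb P_0(\mathcal G_x^c)-\tfrac14.
\]
Averaging over $x$ gives $1/3\ge3/4-32Th-1/4$, which is the first claim.

For the second, let $\norm O\le1$ and apply \eqref{eq:h} to $\{(\id\pm O)/2\}$. Since $|p-p'|\le2|\sqrt p-\sqrt{p'}|$ on $[0,1]$, the average of $\tr[O(\rho_x^{\otimes k}-\sigma)]^2$ is at most $16h$. Markov's inequality and Fact~\ref{fact:nietner} give $16qh/\tau^2\ge2/3-1/4$.
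\end{proof}

\part{Applications}

\section{Positive Results}

\subsection{Shadow Tomography}

Both upper bounds in Theorem~\ref{thm:shots} follow from one algorithm.

\begin{lemma}[Observables on $M$ Subspaces]\label{lem:algo}
Assume $\Lambda<M$ and $0<\eps<1$. Let $R_1,\dots,R_M$ be projectors of rank at most $r$. To each $x$ attach at most $M$ observables $O$ with $O=R_xOR_x$ and $\norm O\le1$. For every state $\rho$, all their expectation values can be estimated to within $\eps$, with probability $2/3$, from $(2/\eps)^{Ck}\ell^3\Lambda$ queries to $\shot$.
\end{lemma}

\begin{proof}
Apply to every copy the channel that measures whether it lies in the span of the ranges of the $R_x$, and replaces it by an orthogonal flag state if not. This preserves the target values, and it can be absorbed into each POVM. So assume $\dim\cH\le rM+1$.

Since $\Lambda<M$, we have $\Lambda=r+\Lambda_0$ and $r^2/B<M$. The latter implies $r^2/B\le\Lambda_0$. Set
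\[
\eta=\Big(\frac\eps6\Big)^2,\qquad\gamma=\frac{\eta^k}{k+1},\qquad\theta=\frac\gamma{16},\qquad L=\frac{B\Lambda}{r\theta}.
\]
Then
\begin{equation}\label{eq:params}
\frac rL\le\theta,\qquad r\Big(1+\frac LB\Big)\le\frac{2\Lambda}\theta,\qquad M\Big(\frac rL\Big)^k\le\frac{\Lambda_0^{k+1}}{\Lambda^k}\le\Lambda.
\end{equation}

The algorithm keeps a set $X$ of open indices, initially $\{1,\dots,M\}$. While $X$ is non-empty, it performs the following round.
\begin{enumerate}
\item Let $P$ be the spectral projector of $|X|^{-1}\sum_{x\in X}R_x$ for the eigenvalues greater than $\theta$, and let $Q=\id-P$. Apply Lemma~\ref{lem:split} to $A_x=QR_xQ$.
\item Estimate $s_x(\rho^{\otimes k})$ to within $\gamma/4$ for all $x\in X$.
\item Estimate $\tr[OP\rho P]$ to within $\eps/2$ for all attached observables $O$.
\item Remove from $X$ every $x$ whose estimated score is at most $\gamma/2$. For the observables attached to it, report the values from step 3.
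\end{enumerate}

\emph{Correctness.} Assume all estimates are accurate. By \eqref{eq:score} and \eqref{eq:params}, the average score is at most $2\theta=\gamma/8$. So at least half of the open indices have score at most $\gamma/4$, and these are removed. There are at most $1+\log_2M$ rounds.

A removed index has true score less than $\gamma$. By \eqref{eq:score}, $\norm{R_xQ\rho^{1/2}}_2^2=\tr[A_x\rho]\le\eta$. For an attached observable, expand $O-POP=QOP+POQ+QOQ$ and use $O=R_xOR_x$. Cauchy--Schwarz gives
\[
|\tr[O\rho]-\tr[OP\rho P]|\le2\sqrt\eta+\eta\le\eps/2.
\]
The reported values are therefore accurate to within $\eps$.

\emph{Number of shots.} In step 2 we estimate each of the $k+1$ terms of the score to within $\gamma/(4k+4)$. For $\tr[A_x\xi_j]$ we use Lemma~\ref{lem:register} with $K=K_j$, where $\cH$ is copy $j+1$ and $\tr[A_x^2]\le r$. For the last term we use Lemma~\ref{lem:index} with $v=M(r/L)^k$. In step 3 we use Lemma~\ref{lem:register} on a single copy, with $K=P$ and trivial $\cE$. This is allowed because $\rk P\le r/\theta\le L$, and here $\tr[O^2]\le r$.

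By \eqref{eq:params}, all second moments are at most $Ck\ell\Lambda/\theta$. The median of means and a union bound over all estimates give a total of at most
\[
C\ell\cdot(k+2)\cdot\frac{k\ell\Lambda}\theta\cdot\frac{k^2}{\gamma^2}\cdot(\ell+\ln k)\le(2/\eps)^{Ck}\ell^3\Lambda
\]
shots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shots}(i)]
Consider shadow tomography, first for observables of rank at most $r$. If $\Lambda=M$, measure each $\{(\id\pm O_x)/2\}$ separately $O(\ell/\eps^2)$ times. Otherwise apply Lemma~\ref{lem:algo} to the support projectors.

If only $\tr[O_x^2]\le r$ is known, set the eigenvalues of modulus at most $\eps/2$ to zero. This changes expectation values by at most $\eps/2$ and leaves rank at most $r'=\lceil4r/\eps^2\rceil$. Replacing $r$ by $r'$ multiplies $\Lambda$ by at most $(r'/r)^2$, and $\ell$ by at most $C\ln(2/\eps)$. So the previous case, with accuracy $\eps/2$, gives the claim.

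Now consider learning. If $\Lambda=M$, repeatedly choose two remaining candidates at trace distance at least $\eps$. Estimate the expectation of their Helstrom projector to within $\eps/3$, and discard the candidates inconsistent with the estimate. Each test removes a candidate and, with high probability, keeps the true one. When no such pair is left, output any remaining candidate.

If $\Lambda<M$, let $R_x$ be the support projector of $\rho_x$. Attach to $x$ the observables $\operatorname{sign}(R_x(\rho_x-\rho_y)R_x)$ for all $y$. Estimate them to within $\eps^2/8$ by Lemma~\ref{lem:algo}, and output any $\rho_y$ consistent with all estimates. If $\rho_x$ is the true state, then $\norm{\rho_x-R_x\rho_yR_x}_1\le\eps^2/4$. In particular $\tr[R_x\rho_y]\ge1-\eps^2/4$. By \eqref{eq:gentle}, $\norm{\rho_x-\rho_y}_1\le\eps^2/4+\eps<2\eps$.
\end{proof}

\subsection{Multi-Copy Quantum Statistical Queries}

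For a finite class we do not have to estimate the scores. It is enough to compare the responses with those that each candidate predicts.

\begin{proof}[Proof of Theorem~\ref{thm:qsq}(i)]
Let $R_y$ be the support projector of $\rho_y$. Restrict to the span of the supports, which has dimension at most $rM$. Set
\[
\eta=\Big(\frac\eps9\Big)^2,\qquad\gamma=\frac{\eta^{2k}}{k+1},\qquad\theta=\frac\gamma{32},\qquad L=\frac{\Gamma}{r\theta}.
\]
Since $\Gamma\ge r^2$, we have $r/L\le\theta$. Also $M(r/L)^k\le\Gamma\le rL$.

The learner keeps a set $X$ of candidates that contains the true index $x$. In each round it defines $P$, $Q$, $A_y=QR_yQ$ and the scores as in step 1 of Lemma~\ref{lem:algo}. Write $\omega_y=\rho_y^{\otimes k}$.

Apply Lemma~\ref{lem:separate} and Remark~\ref{rem:families} to $k+2$ families. These are the families of $K_0,\dots,K_{k-1}$, the family $(J_y)$, and the family of $K=P$ on a single copy. The learner queries all the resulting observables. A candidate $y$ \emph{survives} if each of its expectation values is within $\tau$ of the response. The true index always survives.

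For a survivor $y$, the expectation values of $x$ and $y$ differ by at most $2\tau$. We have $\norm{A_y}_2\le\sqrt r$, and $P(\rho_x-\rho_y)P$ has rank at most $2r$. So Lemma~\ref{lem:separate} gives
\begin{equation}\label{eq:survive}
|s_y(\omega_x)-s_y(\omega_y)|\le(k+1)\zeta,\qquad\norm{P(\rho_x-\rho_y)P}_1\le\zeta,
\end{equation}
with $\zeta=C\tau\sqrt{rLk\ell}$. The stated tolerance ensures $\zeta\le\min\{\eta,\gamma/(2k+2)\}$.

Call $y$ \emph{good} if $s_y(\omega_x)\le\gamma/2$. The average score is at most $2\theta=\gamma/16$, so at least $7/8$ of $X$ is good. By \eqref{eq:survive}, a good survivor has $s_y(\omega_y)\le\gamma$. We claim that
\begin{equation}\label{eq:implies}
s_y(\omega_y)\le\gamma\quad\Longrightarrow\quad\tr[Q\rho_y]\le\eta.
\end{equation}
Indeed, \eqref{eq:score} gives $\norm{R_yQ\rho_y^{1/2}}_2^2=\tr[A_y\rho_y]\le\eta^2$. Cauchy--Schwarz then gives $\tr[Q\rho_y]=\tr[\rho_y^{1/2}R_yQ\rho_y^{1/2}]\le\eta$.

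For a good survivor, \eqref{eq:survive} and \eqref{eq:implies} also give $\tr[Q\rho_x]\le2\eta$. By \eqref{eq:gentle},
\[
\norm{\rho_x-\rho_y}_1\le2\sqrt{2\eta}+\eta+2\sqrt\eta\le6\sqrt\eta.
\]
So every good survivor is within trace distance $\eps/3$ of $\rho_x$.

If at most $3/4$ of $X$ survives, the learner replaces $X$ by the survivors and starts a new round. Otherwise more than $5/8$ of $X$ lies within $\eps/3$ of $\rho_x$. The learner then outputs any $\rho_z$ that has more than half of $X$ within distance $\eps/3$. Such a $z$ exists, namely $z=x$. Two majorities intersect, so $\rho_z$ is within $2\eps/3$ of $\rho_x$.

There are $O(\ln(2M))$ rounds, each with $O(k\ln(2M))$ queries.
\end{proof}

The factor exponential in $k$ arose because we asked all $k$ copies to lie in the range of $Q$. For pure states it suffices to keep the copies that do.

\begin{proof}[Proof of Theorem~\ref{thm:qsq}(ii)]
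Let $\eta=(\eps/9)^2$ and $m=\lfloor\eta k\rfloor$. If $m=0$, then $81/(\eps^2k)>1$, and part (i) with one copy suffices. Otherwise set
\[
\gamma=\frac1{3(m+1)},\qquad\theta=\frac\gamma{32},\qquad L=\frac{M^{1/(m+1)}}{\theta\eta}.
\]
We modify a round as follows. Let $P$ be the spectral projector of $|X|^{-1}\sum_{y\in X}\rho_y$ for the eigenvalues greater than $\theta\eta$, so that $\rk P\le L$. Put $A_y=Q\rho_yQ/\tr[Q\rho_y]$ if $\tr[Q\rho_y]>\eta$, and $A_y=0$ otherwise. The average of the $A_y$ has norm at most $\theta$. Define the scores on $m$ copies, with $r=1$. Then $L^{-m}\le\theta$ and $ML^{-m}\le L$.

Let $\Phi$ measure $\{P,Q\}$ on each of the $k$ copies and keep the first $m$ copies with outcome $Q$. It outputs zero if there are fewer than $m$. This map is completely positive and trace non-increasing. So each query to $\omega_y:=\Phi(\rho_y^{\otimes k})$ is a valid query to $\rho_y^{\otimes k}$.

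Suppose $\tr[Q\rho_y]>\eta$. Then $A_y$ is a pure state and $\omega_y=pA_y^{\otimes m}$, where $p$ is the probability that a binomial variable of mean greater than $\eta k$ is at least $m$. A binomial variable reaches the integer part of its mean with probability at least $1/2$ \cite{KB80}. So \eqref{eq:score} gives $s_y(\omega_y)\ge1/(2m+2)>\gamma$. This proves \eqref{eq:implies} for the modified round.

The rest of the previous proof applies, with $m+1$ terms in each score. It requires $C\tau\sqrt{Lm\ell}\le\min\{\eta,\gamma/(2m+2)\}$. The stated tolerance satisfies this, because $1/(m+1)\le1/(\eta k)=81/(\eps^2k)$.
\end{proof}

\subsection{PAC Learning and Cost Concentration}\label{sec:pac}

\begin{corollary}[Quantum Examples]
Fix $0<\eps<1$, a known input distribution $\mathcal D$, and a class of $M$ Boolean functions. The class can be learned to error $\eps$ from $O(k\ln^2(2M))$ queries to $\mq$ for the state $\sum_a\sqrt{\mathcal D(a)}|a,f(a)\rangle$. One may take $\tau^{-2}=2^{O(k)}M^{1/(k+1)}\ln(2M)$, or $\tau^{-2}=\mathrm{poly}(k)\,M^{O(1/k)}\ln(2M)$. The implied constants depend on $\eps$.
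\end{corollary}

\begin{proof}
Quantum examples are pure. If two functions disagree with probability $e$, their examples have trace distance $\sqrt{1-(1-e)^2}\ge e$. Apply Theorem~\ref{thm:qsq}.
\end{proof}

\begin{remark}[Classical Examples]
For comparison we recall the standard calculation for the $M=2^n$ parities. A query on $k$ uniform examples is a function $\varphi(a,b)\in[-1,1]$ of $a\in\mathbb F_2^{k\times n}$ and the labels $b\in\mathbb F_2^k$. Expand it as $\sum_z\hat\varphi(a,z)(-1)^{z\cdot b}$. The Fourier coefficient of $s\mapsto\Ex_a\varphi(a,as)$ at $u\ne0$ is
\[
\sum_{z\ne0}\Ex_a\big[\hat\varphi(a,z)\,1[a^Tz=u]\big].
\]
Since $a^Tz$ is uniform for $z\neq0$, Cauchy--Schwarz and Parseval bound the variance over $s$ by $2^{k-n}$. For error below $1/4$, Fact~\ref{fact:nietner} gives $q/\tau^2=\Omega(M/2^k)$.
\end{remark}

In \cite{Nie23}, hardness of learning is derived from the concentration of all available cost functions. Our upper bound limits how strong this concentration can be.

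\begin{corollary}[Limit on Cost Concentration]
Let $\mu$ be a probability measure on $M$ pure states. Suppose no open ball of radius $\eps\in(0,1)$ in trace distance has measure greater than $1/2$. Then some observable $O$ on $k$ copies, with $\norm O\le1$, satisfies
\[
\Var_{\rho\sim\mu}\tr[O\rho^{\otimes k}]\ge\frac{(\eps/2)^{Ck}}{\ln^3(2M)}\,M^{-1/(k+1)}.
\]
\end{corollary}

\begin{proof}
Let $v$ be the largest such variance. Apply Fact~\ref{fact:nietner} to the learner of Theorem~\ref{thm:qsq}(i), with $\sigma=\Ex_\mu\rho^{\otimes k}$. Chebyshev's inequality gives $qv/\tau^2\ge1/2$.
\end{proof}

\section{Hardness Results}

\subsection{Haar Random Projectors}

Let $N\ge r$, and fix a projector $R$ of rank $r$ on $\mathbb C^N$. Draw independent Haar-random unitaries $U_1,\dots,U_M$, and put
\[
R_x=U_xRU_x^\dagger,\qquad\rho_x=R_x/r,\qquad\sigma=\Ex_U\big[(URU^\dagger/r)^{\otimes k}\big],\qquad D=N^k.
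\]

\begin{fact}[Concentration on the Unitary Group {\cite[Corollary 17]{MM13}}]\label{fact:levy}
If $f:\mathrm U(N)\to\mathbb R$ is $\lambda$-Lipschitz for the Hilbert--Schmidt norm, then $\Pr[|f-\Ex f|\ge s]\le2e^{-cNs^2/\lambda^2}$ under the Haar measure.
\end{fact}

For $f\ge0$, the number $(\Ex f^2)^{1/2}$ differs from $\Ex f$ by at most the standard deviation of $f$. Hence, with a smaller constant $c$,
\begin{equation}\label{eq:subgauss}
\Ex\exp\Big(cN\big(f-(\Ex f^2)^{1/2}\big)^2/\lambda^2\Big)\le2.
\end{equation}

The next lemma shows that choosing the measurement after seeing the projectors adds, up to a logarithm, only a term of order $1/M$. Its proof uses the entropy argument of online state learning \cite{ACH18} to build a sequential cover in the sense of \cite{RST15}.

\begin{lemma}[Uniform Concentration]\label{lem:uniform}
With probability at least $3/4$, every effect $E$ on $k$ copies satisfies
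\[
\frac1M\sum_x\Big(\sqrt{\tr[E\rho_x^{\otimes k}]}-\sqrt{\tr[E\sigma]}\Big)^2
\le C\ln(MD)\left(\frac{\tr E}{r^kM}+\frac{k^2}N\min\Big\{\frac1r,\frac{\tr E}{r^k}\Big\}\right).
\]
\end{lemma}

\begin{proof}
For an integer $1\le t\le D$, let $\cK_t$ be the convex set of effects with trace at most $t$. For $E\in\cK_t$ define
\[
f_E(U)=r^{-k/2}\norm{E^{1/2}(UR)^{\otimes k}}_2,\qquad\bar f_E=(\Ex f_E^2)^{1/2}.
\]
Thus $f_E(U_x)^2=\tr[E\rho_x^{\otimes k}]$ and $\bar f_E^{\,2}=\tr[E\sigma]$.

\emph{Lipschitz constant.} The difference $(UR)^{\otimes k}-(VR)^{\otimes k}$ telescopes into $k$ terms. Each has Hilbert--Schmidt norm at most $r^{(k-1)/2}\norm{U-V}_2$, and operator norm at most $\norm{U-V}_2$. Also $\norm{E^{1/2}}\le1$ and $\norm{E^{1/2}}_2\le\sqrt t$. So $f_E$ is $\lambda_t$-Lipschitz, where
\[
\lambda_t^2=k^2\min\{1/r,\ t/r^k\}.
\]

\emph{Predictors.} Put $F_0=r^k\sigma$, and $F_x=R_x^{\otimes k}$ for $1\le x\le M$. These are effects. To $E\in\cK_t$ associate the state $\omega_E=(E/t)\oplus(1-\tr[E]/t)$ in dimension $D+1$, and the numbers
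\[
a_x(E)=\sqrt{\tr[(F_x\oplus0)\,\omega_E]}\in[0,1]\qquad(0\le x\le M).
\]
Then $f_E(U_x)=\sqrt{t/r^k}\,a_x(E)$ for $x\ge1$, and $\bar f_E=\sqrt{t/r^k}\,a_0(E)$.

Cover $[0,1]$ by at most $M$ closed subintervals of length at most $M^{-1/2}$. Fix a sequence $I_0,\dots,I_M$ of these intervals. For $1\le x\le M+1$, let $E_x$ maximize the von Neumann entropy $S(\omega_E)$ over
\[
\{E\in\cK_t:\ a_y(E)\in I_y\text{ for all }0\le y<x\}.
\]
This set is compact and convex, since $a_y^2$ is linear in $E$. If it is non-empty, the maximizer is unique. If it is empty, put $E_x=0$. In either case $E_x$ depends only on $U_1,\dots,U_{x-1}$.

\emph{Concentration of the predictors.} Let $Z_x=f_{E_x}(U_x)-\bar f_{E_x}$. Applying \eqref{eq:subgauss} conditionally, for one $x$ at a time, gives
\[
\Ex\exp\Big(cN\lambda_t^{-2}\sum_{x=1}^MZ_x^2\Big)\le2^M.
\]
There are at most $DM^{M+1}$ choices of $t$ and of the intervals. By Markov's inequality and a union bound, with probability at least $3/4$ all choices satisfy
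\begin{equation}\label{eq:mart}
\frac1M\sum_{x=1}^MZ_x^2\le C\ln(MD)\,\frac{\lambda_t^2}N.
\end{equation}
We work on this event from now on.

\emph{Prediction error.} Given $E\in\cK_t$, choose intervals with $a_y(E)\in I_y$ for all $y$. All the sets above then contain $E$, and they decrease with $x$. Write $\omega=\omega_{E_x}$ and $\omega'=\omega_{E_{x+1}}$.

The entropy does not increase along the segment from $\omega$ towards $\omega'$. Hence the support of $\omega$ contains that of $\omega'$, and $\tr[(\omega'-\omega)\ln\omega]\ge0$. This gives the first inequality in
\[
S(\omega)-S(\omega')\ge\tr[\omega'(\ln\omega'-\ln\omega)]\ge\big(a_x(E_{x+1})-a_x(E_x)\big)^2.
\]
The second is data processing for the two-outcome measurement defined by $F_x\oplus0$, followed by the classical bound $\sum_ip_i\ln(p_i/q_i)\ge\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. Summing over $x$ yields
\begin{equation}\label{eq:regret}
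\sum_{x=1}^M\big(a_x(E_{x+1})-a_x(E_x)\big)^2\le\ln(D+1).
\end{equation}

\emph{Conclusion.} Decompose
\[
f_E(U_x)-\bar f_E=\big[f_E(U_x)-f_{E_{x+1}}(U_x)\big]+\big[f_{E_{x+1}}(U_x)-f_{E_x}(U_x)\big]+Z_x+\big[\bar f_{E_x}-\bar f_E\big].
\]
The constraints $I_x$ and $I_0$ bound the squares of the first and last brackets by $t/(r^kM)$. The mean squares of the other two terms are bounded by \eqref{eq:regret} and \eqref{eq:mart}. Therefore
\[
\frac1M\sum_x\big(f_E(U_x)-\bar f_E\big)^2\le C\ln(MD)\Big(\frac t{r^kM}+\frac{\lambda_t^2}N\Big).
\]
If $\tr E\ge1$, take $t=\lceil\tr E\rceil\le2\tr E$. If $0<\tr E<1$, apply the bound to $E/\tr E\in\cK_1$ and multiply by $\tr E$.
\end{proof}

\subsection{Matching Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:shots}(ii) and Theorem~\ref{thm:qsq}(iii)]
If $M<128$, take mutually orthogonal projectors. At least one query is needed, and this gives all the claims after adjusting the constants. So let $M\ge128$. We use the random projectors above, in a dimension $N\ge128r$ chosen below.

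\emph{Non-triviality.} The expectation of $M^{-2}\sum_{x,y}\tr[R_x\rho_y]$ is at most $1/M+r/N\le1/64$. So this quantity is at most $1/32$ with probability at least $1/2$. Fix projectors for which this bound and Lemma~\ref{lem:uniform} both hold.

Let $\eps\le1/4$. In either problem, an output that is valid for both $\rho_x$ and $\rho_y$ forces $\tr[R_x\rho_y]\ge1/2$. If one output is valid for a fraction $\phi$ of the states, then $\phi^2/2\le1/32$. Hence $\phi\le1/4$.

\emph{Information per shot.} Sum Lemma~\ref{lem:uniform} over a POVM with at most $B$ outcomes. The traces of its elements add up to $N^k$. So \eqref{eq:h} holds with
\begin{equation}\label{eq:hfinal}
h=C\ln(MN^k)\left(\frac{(N/r)^k}M+\frac{k^2}N\min\Big\{\frac Br,\ \Big(\frac Nr\Big)^k\Big\}\right).
\end{equation}
By Lemma~\ref{lem:hellinger}, it remains to choose $N$ so that $h$ is small.

\emph{Case 1: $\Lambda_0\le128\max\{r,r^2/B\}$.} Take $N=128r$. Then
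\[
h\le2^{Ck}\ell\Big(\frac1M+\frac1{\max\{r,r^2/B\}}\Big)\le\frac{2^{Ck}\ell}\Lambda.
\]

\emph{Case 2: $\Lambda_0>128\max\{r,r^2/B\}$.} Put $d=B\Lambda_0/r$, so that $d^{k+1}=MBr^{k-1}$ and $d>128\max\{B,r\}$. Take $N=\lfloor d\rfloor\ge128r$. From $d>B$ we get $d^k<Mr^{k-1}$. Hence $N\le rM$ and $\ln(MN^k)\le Ck\ell$. Moreover,
\[
\frac{(N/r)^k}M\le\frac{d^k}{r^kM}=\frac B{rd}=\frac1{\Lambda_0},\qquad\frac B{rN}\le\frac2{\Lambda_0}.
\]
Since $\Lambda\le2\Lambda_0$, equation \eqref{eq:hfinal} gives $h\le Ck^3\ell/\Lambda$.

This proves the general bound for shots. For statistical queries take $B=2$. When $r^2\le M$ we have $r\le\Gamma\le M$, and hence $\Gamma/2\le\Lambda\le2\Gamma$. The second part of Lemma~\ref{lem:hellinger} gives the general bound on $q/\tau^2$.

Finally, let $r=1$ and $B=2$. In Case 2 the loss is only $k^3\ell$, as claimed. In Case 1 we have $M^{1/(k+1)}\le2\Lambda_0\le256$, so the sharper bounds hold because at least one query is needed.
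\end{proof}

\end{document}
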